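# Dykstra's Algorithm and Coordinate Descent: A Short Proof of Their Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Tibshirani (2017) that block coordinate descent for regression with support function penalties coincides with Dykstra's algorithm on the dual problem. The proof minimizes a smooth function over a closed convex cone, and differentiates along two kinds of feasible directions. This single computation yields strong duality, the relation between the solutions, and the agreement of the iterates. It uses no subgradients, conjugate functions, or duality theorems. The same computation also proves the version of the theorem for nonquadratic losses.

## 1 Introduction

This paper concerns a pair of convex problems. In the *best approximation problem*, a point $y\in\mathbb R^n$ is to be projected onto an intersection of closed, convex sets:

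$$
\min_{u\in\mathbb R^n}\ \|y-u\|_2^2\quad\text{subject to}\quad u\in C_1\cap\cdots\cap C_d. \tag{1}
$$

In the *regularized regression problem*, $y$ is to be fit using a matrix $X=[X_1\ \cdots\ X_d]\in\mathbb R^{n\times p}$, with a convex penalty on the coefficients $w_i\in\mathbb R^{p_i}$ of each block:

$$
\min_{w\in\mathbb R^p}\ \frac12\|y-Xw\|_2^2+\sum_{i=1}^d h_i(w_i). \tag{2}
$$

The main theorem of Tibshirani (2017), Theorem 1 there, says that suitably matched sets and penalties make (1) and (2) dual problems. It also says that *Dykstra's algorithm* for the first is then *coordinate descent* for the second. Existing proofs at this level of generality draw on subdifferential calculus and general duality theory.

Our starting point is that neither is needed. The achievable pairs (fit, upper bound on the penalty) form a convex cone, and the criterion in (2) is a smooth function of such a pair. Our contributions are as follows.

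1. We prove the theorem, stated in Section 2, by ordinary differentiation on this cone. The only other ingredients are compactness and the fact that a closed, convex set is determined by its support function, which we also verify.
2. We prove its nonquadratic version, Theorem 6 of Tibshirani (2017), from the same computation. This is stated in Section 3.

The statements are known, and what we offer is the simpler argument.

## 2 Preliminaries and the equivalence

**Dykstra's algorithm.** This method is due to Dykstra (1983) and Boyle and Dykstra (1986). Write $P_C$ for Euclidean projection onto $C$. Starting from $u_d^{(0)}=y$ and $z_1^{(0)}=\cdots=z_d^{(0)}=0$, cycle $k=1,2,3,\ldots$ sets $u_0^{(k)}=u_d^{(k-1)}$ and computes

$$
u_i^{(k)}=P_{C_i}\big(u_{i-1}^{(k)}+z_i^{(k-1)}\big),\qquad
z_i^{(k)}=u_{i-1}^{(k)}+z_i^{(k-1)}-u_i^{(k)},\qquad i=1,\ldots,d. \tag{3}
$$

**Coordinate descent.** We consider the cyclic method with exact block minimization; see Wright (2015) for its history and variants. Starting from $w^{(0)}=0$, cycle $k$ computes

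$$
w_i^{(k)}=\operatorname*{argmin}_{v\in\mathbb R^{p_i}}\ \frac12\Big\|y-\sum_{j<i}X_jw_j^{(k)}-\sum_{j>i}X_jw_j^{(k-1)}-X_iv\Big\|_2^2+h_i(v),\qquad i=1,\ldots,d. \tag{4}
$$

**The equivalence.** The *support function* of a set $D$ is $h(v)=\sup_{e\in D}\langle e,v\rangle$. Every seminorm has this form. We do not require $D$ to be symmetric or bounded, so $h$ may take the value $+\infty$.

The following lemma has no rank condition, so it applies both to a single block and to the whole problem. Proofs are in the appendix.

**Lemma 1.** *Let $A\in\mathbb R^{n\times q}$, let $h$ be the support function of a closed, convex set $D\subseteq\mathbb R^q$ with $0\in D$, and let $C=\{c\in\mathbb R^n:A^Tc\in D\}$. For every $b\in\mathbb R^n$,*

$$
\inf_{v\in\mathbb R^q}\Big\{\frac12\|b-Av\|_2^2+h(v)\Big\}=\frac12\|b\|_2^2-\frac12\|b-P_C(b)\|_2^2, \tag{5}
$$

*and every $\hat v$ attaining the infimum satisfies $b-A\hat v=P_C(b)$.*

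**Theorem 1 (Tibshirani 2017).** *For $i=1,\ldots,d$, let $X_i$ have full column rank, let $h_i$ be the support function of a closed, convex set $D_i\subseteq\mathbb R^{p_i}$ with $0\in D_i$, and let $C_i=\{c\in\mathbb R^n:X_i^Tc\in D_i\}$.*

*(a) Problems (1) and (2) are dual, with no gap: if $\hat u$ is the solution of (1), then the infimum in (2) is $\frac12\|y\|_2^2-\frac12\|y-\hat u\|_2^2$. Every solution $\hat w$ of (2) satisfies $\hat u=y-X\hat w$.*

*(b) The updates (4) exist and are unique, and for all $k\ge1$ and $i=1,\ldots,d$,*

$$
z_i^{(k)}=X_iw_i^{(k)},\qquad u_i^{(k)}=y-\sum_{j\le i}X_jw_j^{(k)}-\sum_{j>i}X_jw_j^{(k-1)}.
$$

For identity blocks, the equivalence goes back to Han (1988) and Gaffke and Mathar (1989). Noferini and Poloni (2026) give a recent account for two sets. For the lasso, the projection formula in Lemma 1 appears in Tibshirani and Taylor (2012), and Massias et al. (2018) check part (b) using the soft-thresholding formula. Jiang et al. (2025) recover the equivalence within a general framework based on Fenchel–Rockafellar duality. The closest result to Lemma 1 is Proposition 3.1 of Wang and Pong (2023), which contains its statement.

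The devices in our proof also have a history. Viewing a support function through its epigraph cone is classical (Rockafellar, 1970, Sections 13–14). Our two kinds of directions give the usual complementarity conditions for minimization over a cone. Meyer (2001) uses the corresponding perturbations, adding a vector and rescaling the minimizer, to characterize total variation denoising. The induction over updates is the usual one. The saving here comes from perturbing in the *closed cone of fits and penalties*, where a minimizer always exists.

**Remark 1 (Comparison with earlier proofs).** Tibshirani (2017) deduces Theorem 1 from its Bregman version. That proof writes subgradient conditions for both block problems, inverts a subdifferential by conjugation, and applies a subdifferential chain rule. It then shows separately that Dykstra's corrections lie in the column spaces of the $X_i$, and it appeals to standard theory for part (a).

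A shorter route is to apply the proposition of Wang and Pong (2023) to each block. Its proof takes the equality of values from a duality theorem for convex bifunctions (Rockafellar, 1970, Theorem 30.4). The relation between solutions requires a second argument, using subgradients and normal cones.

A third route is Moreau's identity, of which Calcan et al. (2026) prove a purely algebraic form. One must then identify its two resolvents with the block minimizer and the projection, and still prove the equality of values.

In Section A.1, the single relation (A.2) does all of this work.

**Remark 2 (Why we close the cone).** The hypotheses of Theorem 1 do not ensure that (2) has a solution. Take $X_1=X_2=I_2$ and $y=(0,1)$, and let $D_1,D_2$ be the unit discs centered at $(\pm1,0)$. Then $\hat u=0$, so the infimum in (2) is $0$. Attaining it would require $w_1+w_2=y$ and $h_1(w_1)=h_2(w_2)=0$, but the latter forces both $w_i$ to be horizontal. Taking the closure handles such cases with no additional argument.

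## 3 Extensions and discussion

**Nonquadratic loss.** Let $f$ be a closed, strictly convex, differentiable function. Its domain may be $\mathbb R^n$, or any open convex set containing $0$. Put $g(u)=f^*(-u)$, where $f^*$ is the conjugate of $f$, and put $b=-\nabla f(0)$. The two problems become

$$
\min_{w\in\mathbb R^p}\ f(Xw)+\sum_{i=1}^d h_i(w_i), \tag{6}
$$

$$
\min_{u\in\mathbb R^n}\ D_g(u,b)\quad\text{subject to}\quad u\in C_1\cap\cdots\cap C_d, \tag{7}
$$

where $D_g(u,b)=g(u)-g(b)-\langle\nabla g(b),u-b\rangle$. Coordinate descent for (6) again starts at $0$ and minimizes over the blocks in turn.

The Bregman form of Dykstra's algorithm (Censor and Reich, 1998; Bauschke and Lewis, 2000) uses the projection $P_C^g(x)=\operatorname{argmin}_{c\in C}D_g(c,x)$. It starts from $u_d^{(0)}=b$ with all $z_i^{(0)}=0$, and replaces (3) by

$$
\begin{aligned}
u_i^{(k)}&=P_{C_i}^g\Big(\nabla g^*\big(\nabla g(u_{i-1}^{(k)})+z_i^{(k-1)}\big)\Big),\\
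z_i^{(k)}&=\nabla g(u_{i-1}^{(k)})+z_i^{(k-1)}-\nabla g(u_i^{(k)}).
\end{aligned} \tag{8}
$$

Bregman et al. (1999) discuss its interpretation as dual coordinate ascent.

**Theorem 2 (Tibshirani 2017, Theorem 6).** *Take $f,g,b$ as above and $X_i,h_i,C_i$ as in Theorem 1.*

*(a) Problems (6) and (7) are dual, and the infimum in (6) equals $f(0)$ minus the infimum in (7). If $\hat w$ solves (6), then $\hat u=-\nabla f(X\hat w)$ is the unique solution of (7).*

*(b) The iterates of (8) and of coordinate descent for (6) satisfy, for as long as they are defined,*

$$
z_i^{(k)}=X_iw_i^{(k)},\qquad u_i^{(k)}=-\nabla f\Big(\sum_{j\le i}X_jw_j^{(k)}+\sum_{j>i}X_jw_j^{(k-1)}\Big).
$$

The proviso in (b) is implicit in the original statement. For example, an unpenalized block under logistic loss need not have a minimizer.

**Other orders, warm starts, and rank-deficient blocks.** The proof of Theorem 1 treats one update at a time, so it applies to any order of visiting the blocks. It also applies from any initial $w$, if Dykstra's algorithm starts from $u=y-Xw$ and $z_i=X_iw_i$. Full column rank is used only for existence and uniqueness in (4). Without it, part (a) is unchanged, and the identities in (b) hold for any choice of block minimizers, provided these exist.

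# Appendix: Proofs

## A.1 Proofs of Lemma 1 and Theorem 1

We use the familiar fact that $e\in D$ if and only if $\langle e,v\rangle\le h(v)$ for all $v$. One direction is the definition of $h$. For the other, suppose $e\notin D$ and put $v=e-P_D(e)\ne0$. Differentiating the squared distance to $e$ along the segment from $P_D(e)$ to any $e'\in D$ gives $\langle e'-P_D(e),v\rangle\le0$. Hence $h(v)=\langle P_D(e),v\rangle<\langle e,v\rangle$.

**Proof of Lemma 1.** Since $h$ is nonnegative, positively homogeneous, and subadditive,

$$
K=\operatorname{cl}\{(Av,s):v\in\mathbb R^q,\ s\in\mathbb R,\ s\ge h(v)\}
$$

is a closed convex cone in $\mathbb R^n\times[0,\infty)$. The fact above, with $e=A^Tc$, gives

$$
c\in C\iff \langle c,x\rangle\le s\ \text{ for all }(x,s)\in K. \tag{A.1}
$$

Let $\phi(x)=\frac12\|b-x\|_2^2$. By continuity, the infimum in (5) equals the infimum of $\phi(x)+s$ over $K$. The latter is attained, because the sublevel sets in $K$ are compact.

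Let $(z,t)$ be any minimizer, and put $u=-\nabla\phi(z)$. The derivative of the objective at $(z,t)$ in a direction $(x,s)$ is $s-\langle u,x\rangle$. It must be nonnegative whenever small steps in that direction stay in $K$.

- Every $(x,s)\in K$ is such a direction, so $u\in C$ by (A.1).
- So is $-(z,t)$, which gives $t\le\langle u,z\rangle$.

Also, (A.1) gives $\langle c,z\rangle\le t$ for every $c\in C$, including $c=u$. Therefore

$$
u\in C,\qquad \langle c,z\rangle\le t=\langle u,z\rangle\ \text{ for all }c\in C. \tag{A.2}
$$

Since $b=u+z$, every $c\in C$ satisfies

$$
\|b-c\|_2^2=\|z\|_2^2+2\langle u-c,z\rangle+\|u-c\|_2^2\ \ge\ \|b-u\|_2^2+\|u-c\|_2^2.
$$

Thus $u=P_C(b)$. The minimum value is $\frac12\|u\|_2^2+\langle u,z\rangle=\frac12\|b\|_2^2-\frac12\|z\|_2^2$, which proves (5). If $\hat v$ attains the infimum in (5), we may take $(z,t)=(A\hat v,h(\hat v))$, and then $b-A\hat v=u=P_C(b)$. $\square$

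**Proof of Theorem 1.** (a) Take $A=X$, $b=y$, and $D=D_1\times\cdots\times D_d$. Then $h(w)=\sum_ih_i(w_i)$ and $C=\bigcap_iC_i$. Consider

$$
L(w,u)=\langle u,y-Xw\rangle-\tfrac12\|u\|_2^2+h(w).
$$

Its supremum over $u$ is the criterion in (2). By (A.1) and homogeneity, its infimum over $w$ is $\frac12\|y\|_2^2-\frac12\|y-u\|_2^2$ for $u\in C$, and $-\infty$ otherwise. So the problems are dual, and the remaining claims are Lemma 1.

(b) The criterion in (4) is lower semicontinuous and finite at $0$. It is coercive because $X_i$ is injective and $h_i\ge0$, so it has a minimizer. Lemma 1 determines the image of this minimizer under $X_i$, so it is unique.

Let $u,z_j,w_j$ denote the most recently computed values. We claim that

$$
u=y-Xw\qquad\text{and}\qquad z_j=X_jw_j\ \text{ for all }j.
$$

This holds initially. Suppose it holds just before block $i$ is updated. The two algorithms then act on the same vector,

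$$
b=u+z_i=y-\sum_{j\ne i}X_jw_j.
$$

Mark updated values by $+$. Lemma 1, with $A=X_i$ and $D=D_i$, gives

$$
u^+=P_{C_i}(b)=b-X_iw_i^+=y-Xw^+,\qquad z_i^+=b-u^+=X_iw_i^+.
$$

The claim follows by induction. $\square$

## A.2 Proof of Theorem 2

Write $r(x)=-\nabla f(x)$. To interpret (8), we use the standard facts on Legendre transforms (Rockafellar, 1970, Theorems 12.2, 26.1, and 26.5). Under our assumptions, $f^{**}=f$, and $\nabla f$ is a bijection from $\operatorname{dom}f$ onto the interior of $\operatorname{dom}f^*$, with inverse $\nabla f^*$. Thus, for $x\in\operatorname{dom}f$,

$$
\nabla g(r(x))=-x,\qquad \nabla g^*(-x)=r(x). \tag{A.3}
$$

A differentiable concave function is maximized exactly where its gradient vanishes, so the definition of $g$ also gives

$$
g(c)\ge-\langle c,x\rangle-f(x),\quad\text{with equality if and only if }c=r(x). \tag{A.4}
$$

The derivation of (A.2) used only that $(z,t)$ minimizes $\phi(x)+s$ over $K$ and that $\phi$ is differentiable at $z$. We may therefore apply it to other functions $\phi$.

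**Lemma A.1.** *Take $A,h,C$ as in Lemma 1, and let $a\in\mathbb R^n$. If $\hat v$ minimizes $f(a+Av)+h(v)$, with finite value, then $u=r(a+A\hat v)$ is the unique minimizer of $g(c)+\langle a,c\rangle$ over $C$.*

*Proof.* Put $\phi(x)=f(a+x)$. As $\phi$ is continuous on its open domain, $(z,t)=(A\hat v,h(\hat v))$ minimizes $\phi(x)+s$ over $K$. By (A.2), $u\in C$. By (A.4) and (A.2), every $c\in C$ satisfies

$$
g(c)+\langle a,c\rangle\ \ge\ -\langle c,z\rangle-f(a+z)\ \ge\ -t-f(a+z).
$$

Both inequalities are equalities at $c=u$, and the first is strict elsewhere. $\square$

**Part (a).** Take $A=X$ and $D=D_1\times\cdots\times D_d$. Since $b=r(0)$, (A.3) and (A.4) give $D_g(u,b)=g(u)+f(0)$. For $u\in\operatorname{dom}g$, set

$$
L(w,u)=-g(u)-\langle u,Xw\rangle+h(w).
$$

Its supremum over $u$ is the criterion in (6). Its infimum over $w$ is $-g(u)$ for $u\in C$, and $-\infty$ otherwise. So the problems are dual, and Lemma A.1 with $a=0$ relates their solutions.

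It remains to compare values without assuming that (6) has a solution. Let $m\le f(0)$ be its infimum. The preceding calculation gives $-g(c)\le m$ on $C$, which settles the case $m=-\infty$.

Suppose $m$ is finite, and put $\phi_\epsilon(x)=f(x)+\epsilon\|x\|_2^2$ for $0<\epsilon\le1$. Since $f$ is closed and lies above its tangent plane at $0$, the function $\phi_\epsilon(x)+s$ has compact sublevel sets in $K$. Let $(z,t)$ be a minimizer and put $u_\epsilon=-\nabla\phi_\epsilon(z)$. By (A.2) and convexity, $u_\epsilon\in C$ and

$$
\phi_\epsilon(x)+\langle u_\epsilon,x\rangle\ \ge\ \phi_\epsilon(z)+\langle u_\epsilon,z\rangle=\phi_\epsilon(z)+t\ \ge\ m\qquad\text{for all }x.
$$

Taking $x$ to be fixed small positive and negative multiples of the coordinate vectors shows that the $u_\epsilon$ are bounded. A limit point $u\in C$, as $\epsilon\to0$, satisfies $f(x)+\langle u,x\rangle\ge m$ for all $x$. This says that $-g(u)\ge m$, as required.

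**Part (b).** We claim that the current values satisfy $u=r(Xw)$ and $z_j=X_jw_j$ for all $j$. This holds initially. Suppose it holds just before block $i$ is updated, and put $a=\sum_{j\ne i}X_jw_j$.

By (A.3), $\nabla g(u)+z_i=-a$, so (8) projects the point $\nabla g^*(-a)=r(a)$. Here $a\in\operatorname{dom}f$ because the step is defined. As a function of $c$, the divergence $D_g(c,r(a))$ equals $g(c)+\langle a,c\rangle$ plus a constant. Lemma A.1, with $A=X_i$ and $D=D_i$, now gives

$$
u^+=r(a+X_iw_i^+)=r(Xw^+),\qquad z_i^+=-a-\nabla g(u^+)=X_iw_i^+.
$$

The claim follows by induction. $\square$
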